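# Robust Adaptive Learning MPC for Uncertain Linear Systems: A Short Proof via Predecessor Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short, self-contained proof of the main theorem of Petrenz, Köhler and Borrelli on robust adaptive learning model predictive control (MPC). The theorem asserts recursive feasibility, constraint satisfaction and an average cost bound. It concerns linear systems with affine parameters in a known hypercube, bounded disturbances and compact polytopic constraints. We assume a contractive tube, a stage cost that is monotone under tube inclusion, and an initial trajectory that is admissible up to and including its steady state. The original proof uses the same properties, and two examples show why the last two must be read in this form. We append a cost budget to the tube state and show that the predecessor operator preserves convex sets that are closed under shrinking the tube and raising the budget. Invariance of the learned terminal set can then be checked on single samples, and all three guarantees follow from one chain of inclusions.

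## I. Introduction

Tube-based MPC enforces constraints under uncertainty by predicting sets that contain the future states. Set-membership estimation makes these sets smaller as data arrive [2], and Köhler et al. [3] do this at fixed complexity with a scalar tube radius. For repeated tasks, learning MPC builds its terminal set and cost from earlier runs [4], [5].

Petrenz, Köhler and Borrelli [1] combine the two techniques. Their analysis must deal with stored predictions that come from different models, so that a convex combination of them need not follow any one model. They expand the successor of such a combination, shift its multipliers, and bound the model mismatch by an auxiliary tube. A second auxiliary tube compares a candidate solution with the previous optimizer. Both steps end in an inequality for which the reader is referred to the proof of [3, Thm. 1]. We know of no other proof of their theorem.

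Several existing ideas suggest a shorter route. Li et al. [6, Prop. 3.1, Rem. 3.2] obtain feasibility and cost decrease together for deterministic learning MPC, using monotonicity of value iteration. The corresponding argument for feasible sets uses predecessor sets [7]. Treating the epigraph of a cost as a viable set of an augmented system comes from viability theory [8]. Monotonicity under set inclusion is used for tube MPC in [9] and for adaptive tubes in [10].

In this note we combine these ideas to reprove [1, Thm. 1] for the unchanged controller. The estimates in Lemmas 1 and 2 are due to [3] and are proved here in full. The contributions are the following:

- Invariance of the learned terminal ingredients is reduced to the fact that each sample was stored with an admissible successor. Predictions from different models are never averaged.
- Feasibility and cost decrease follow from a single set membership. No candidate trajectory, multiplier shift, error dynamics or auxiliary tube is constructed.
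- Under the hypotheses listed in the abstract, the cost bound is obtained in an explicit finite-time form.

Sections II and III recall the setting and the controller. Section IV states the results, Section V discusses two hypotheses, and Section VI concludes. The proofs are in the Appendix.

*Notation:* The Minkowski sum is $\oplus$, the convex hull is $\operatorname{conv}$, and $\mathbb B_p=[-1,1]^p$. A *cube* is a set $\Theta=\bar\theta\oplus\eta\mathbb B_p$ with $\eta\ge0$. For two cubes,
$$\Theta\subseteq\Theta'\iff\|\bar\theta-\bar\theta'\|_\infty\le\eta'-\eta.\tag{1}$$

## II. Problem Statement

The plant is
$$x_{t+1}=A_{\theta^*}x_t+B_{\theta^*}u_t+d_t,\tag{2}$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and an unknown constant $\theta^*\in\mathbb R^p$. It must satisfy
$$(x_t,u_t)\in\mathcal Z=\{(x,u)\mid F_jx+G_ju\le1,\ j=1,\dots,q\},\tag{3}$$
where $\mathcal Z$ is compact. The stage cost is $\ell(x,u)=x^\top Qx+u^\top Ru$ with $Q,R$ positive definite. Every iteration $h=1,2,\dots$ of the task begins at $x_0^h=x_s$.

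**Assumption 1.** The disturbances belong to a compact polytope $\mathbb D$, the matrices $A_\theta,B_\theta$ are affine in $\theta$, and $\theta^*$ belongs to a known cube $\Theta_0$.

Thus there is a matrix $D(x,u)$, linear in $(x,u)$, such that
$$(A_\theta-A_{\theta'})x+(B_\theta-B_{\theta'})u=D(x,u)(\theta-\theta').$$

## III. Robust Adaptive Learning MPC

This section recalls the controller of [1].

### A. Set-membership estimation

An update intersects the current cube $\Theta$ with the sets $\{\theta\mid x_{k+1}-A_\theta x_k-B_\theta u_k\in\mathbb D\}$ for a window of observed transitions. It then takes the smallest coordinate box containing this intersection. The new radius $\eta^+$ is half the longest side of the box. The new center $\bar\theta^+$ is the Euclidean projection of the midpoint of the box onto $\bar\theta\oplus(\eta-\eta^+)\mathbb B_p$.

**Lemma 1.** Under Assumption 1, if $\theta^*\in\Theta$, then $\theta^*\in\Theta^+\subseteq\Theta$.

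The first iteration starts from $\Theta_0$. Each later one starts from the last cube of the preceding run or, for an infinite run, from the intersection of its nested cubes, which is again a cube. Hence the cube $\Theta_t^h$ used at time $t$ of iteration $h$ contains $\theta^*$ and lies in every cube used before it.

### B. Polytopic tube

Fix a gain $K$ and a compact polytope $\mathcal P=\{x\mid H_ix\le1,\ i=1,\dots,r\}$. The function $\mu(x)=\max_iH_ix$ is nonnegative and sublinear. For $\sigma\ge0$, the inequality $\mu(e)\le\sigma$ is equivalent to $e\in\sigma\mathcal P$. With $A_{\mathrm{cl},\theta}=A_\theta+B_\theta K$, define the nonnegative quantities
$$
\begin{aligned}
w(x,u)&=\max_{\zeta\in\mathbb B_p}\mu(D(x,u)\zeta), & L_{\mathbb B}&=\max_{e\in\mathcal P}w(e,Ke),\\
\rho_\theta&=\max_{e\in\mathcal P}\mu(A_{\mathrm{cl},\theta}e), & \gamma_\Theta&=\rho_{\bar\theta}+\eta L_{\mathbb B},\\
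c_j&=\max_{e\in\mathcal P}(F_j+G_jK)e, & \bar d&=\max_{d\in\mathbb D}\mu(d).
\end{aligned}
$$
The function $w$ is a maximum of linear functions, so it is sublinear too.

A pair $(x,s)$ with $s\ge0$ represents the set $x\oplus s\mathcal P$. Given a cube $\Theta$ and an input $u=Kx+v$, it is propagated by
$$x^+=A_{\bar\theta}x+B_{\bar\theta}u,\qquad s^+=\gamma_\Theta s+\bar d+\eta\,w(x,u).\tag{4}$$
We call $v$ *admissible* at $(x,s)$ if
$$F_jx+G_j(Kx+v)+c_js\le1,\qquad j=1,\dots,q.\tag{5}$$
Since $c_js\ge0$, this implies $(x,Kx+v)\in\mathcal Z$.

**Assumption 2.** $\gamma_{\Theta_0}<1$.

This is Assumption 3 of [1]. The quadratic stability condition [1, Ass. 2] will not be needed.

### C. Worst-case stage cost

Let $\ell_{\max}(x,v,s)=\ell(x,Kx+v)+L_{\mathrm{cost}}s$, where $L_{\mathrm{cost}}\ge0$ satisfies
$$\ell(x,Kx+v)\le\ell(x',Kx'+v)+L_{\mathrm{cost}}\,\mu(x-x')\tag{6}$$
whenever both state-input pairs lie in $\mathcal Z$. Condition (6) is the monotonicity of $\ell_{\max}$ under tube inclusion stated in [1, Sec. III-C], required only on $\mathcal Z$; see also Section V. Set
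$$s_{\mathrm{steady}}=\frac{\bar d}{1-\gamma_{\Theta_0}},\qquad \ell_{\max,\mathrm s}=L_{\mathrm{cost}}\,s_{\mathrm{steady}}.$$

### D. Robust adaptive learning MPC scheme

Fix a horizon $N\ge1$. At time $t$ of iteration $h$, the controller solves
$$
\begin{aligned}
\min_{v_{\cdot|t},\,\lambda}\quad&\sum_{k=0}^{N-1}\ell_{\max}(x_{k|t},v_{k|t},s_{k|t})+Q^{h-1}(\lambda)\\
\text{s.t.}\quad&(x_{0|t},s_{0|t})=(x_t^h,0),\\
&\text{(4) with }\Theta=\Theta_t^h\text{ and (5) hold for }k=0,\dots,N-1,\\
&(x_{N|t},s_{N|t},\lambda)\in\mathcal{CS}^{h-1}_{\mathrm{robust}}.
\end{aligned}\tag{7}
$$
It applies $u_t^h=Kx_t^h+v_{0|t}$, where $v_{0|t}$ is the first input of a minimizer.

### E. Terminal conditions

**Assumption 3.** A trajectory $(x_k^0,s_k^0,v_k^0)_{k\ge0}$ is given that starts at $(x_0^0,s_0^0)=(x_s,0)$, satisfies (4) with $\Theta_0$ and (5), and equals $(0,s_{\mathrm{steady}},0)$ for all $k\ge\bar N$.

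This is Assumption 4 of [1], with admissibility of the steady state made explicit.

The initial trajectory and each computed prediction are labeled with costs-to-go by the backward recursion
$$J_k=\ell_{\max}(x_k,v_k,s_k)-\ell_{\max,\mathrm s}+J_{k+1}.\tag{8}$$
The recursion starts from $J^0_{\bar N}=0$ for the initial trajectory, and from $J_N=Q^{h-1}(\lambda)$ for a prediction made in iteration $h$.

The sample set $\mathcal S^0$ consists of the triples $(x_k^0,s_k^0,J_k^0)$ with $0\le k\le\bar N$. To obtain $\mathcal S^h$, add to $\mathcal S^{h-1}$ the triples $(x_{k|t},s_{k|t},J_{k|t})$, $0\le k<N$, of all predictions made in iteration $h$.

Index the elements of $\mathcal S^h$ as $(x_a,s_a,J_a)$, and let $\lambda$ range over nonnegative weights with sum one. The terminal ingredients are
$$
\begin{gathered}
Q^h(\lambda)=\sum_a\lambda_aJ_a,\\
(x,s,\lambda)\in\mathcal{CS}^h_{\mathrm{robust}}\iff\mu\Big(x-\sum_a\lambda_ax_a\Big)\le\sum_a\lambda_as_a-s.
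\end{gathered}\tag{9}
$$

**Remark 1.** Infinite runs give countably many samples. The series in (9) then converge, because $\mathcal S^h$ is bounded, by compactness of $\mathcal Z$ and induction on $h$. A weighted mean $z$ still lies in the ordinary convex hull of the samples with positive weight. Otherwise, a point outside a convex set in finite dimension can be properly separated from it [11, Thm. 11.3]. Some linear $\varphi$ would then be at least $\varphi(z)$ on all these samples and larger on one, and averaging would give $\varphi(z)>\varphi(z)$.

## IV. Theoretical Analysis

We append a *budget* $b\in\mathbb R$ to the tube state and work with $\xi=(x,s,b)$ in $\Xi=\mathbb R^n\times\mathbb R_{\ge0}\times\mathbb R$. Admissibility of $v$ at $\xi$ still means (5). With $(x^+,s^+)$ from (4), define
$$f_\Theta(\xi,v)=\big(x^+,\ s^+,\ b-\ell_{\max}(x,v,s)+\ell_{\max,\mathrm s}\big)\in\Xi.\tag{10}$$
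We order $\Xi$ by "smaller tube and larger budget":
$$\xi\preceq\xi'\iff H_ix+s\le H_ix'+s'\ \text{ for all } i,\quad\text{and}\quad -b\le-b'.\tag{11}$$
The first condition says that $\mu(x-x')\le s'-s$.

**Lemma 2.** Let Assumption 1 and (6) hold, let $\Theta\subseteq\Theta'$ be cubes, and let $\xi\preceq\xi'$. If $v$ is admissible at $\xi'$, then it is admissible at $\xi$, and $f_\Theta(\xi,v)\preceq f_{\Theta'}(\xi',v)$.

A set $\mathcal E\subseteq\Xi$ is a *lower set* if $\xi\preceq\xi'\in\mathcal E$ implies $\xi\in\mathcal E$. The predecessor operator is
$$\operatorname{Pre}_\Theta(\mathcal E)=\{\xi\in\Xi\mid f_\Theta(\xi,v)\in\mathcal E\text{ for some }v\text{ admissible at }\xi\}.$$

**Lemma 3.** Let Assumption 1 and (6) hold, and let $\mathcal E$ be a convex lower set. Then $\operatorname{Pre}_\Theta(\mathcal E)$ is a convex lower set, and it contains $\operatorname{Pre}_{\Theta'}(\mathcal E)$ for every cube $\Theta'\supseteq\Theta$.

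Both terminal ingredients are encoded in the set
$$\mathcal E^h=\{\xi\in\Xi\mid \xi\preceq\xi'\text{ for some }\xi'\in\operatorname{conv}\mathcal S^h\}.$$
Since (11) consists of linear inequalities, $\mathcal E^h$ is *the smallest convex lower set containing* $\mathcal S^h$.

By (9) and Remark 1, a point $(x,s,b)\in\Xi$ lies in $\mathcal E^h$ exactly when some $\lambda$ satisfies $(x,s,\lambda)\in\mathcal{CS}^h_{\mathrm{robust}}$ and $Q^h(\lambda)\le b$. Applying (10) $N$ times therefore gives
$$
\begin{gathered}
(x_t^h,0,b)\in\operatorname{Pre}^N_{\Theta_t^h}(\mathcal E^{h-1})\\
\iff\text{(7) has a feasible point of cost at most }b+N\ell_{\max,\mathrm s}.
\end{gathered}\tag{12}
$$

**Proposition 1.** Let Assumptions 1–3 and (6) hold, and suppose that $h\ge0$ iterations have been carried out. If a cube $\Theta$ lies in $\Theta_0$ and in all cubes used in these iterations, then
$$\mathcal E^h\subseteq\operatorname{Pre}_\Theta(\mathcal E^h).$$

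This takes the place of [1, Prop. 1], which is stated for all cubes in $\Theta_0$. Only the cubes covered here can occur in later iterations. The main result, apart from the explicit bound (13), is [1, Thm. 1].

**Theorem 1.** Let Assumptions 1–3 and (6) hold. For every disturbance realization, every iteration $h\ge1$ and every time $t\ge0$, Problem (7) is feasible and the closed loop satisfies (3). With $C_0=\sum_{k=0}^{\bar N-1}\ell_{\max}(x_k^0,v_k^0,s_k^0)$, we have
$$\sum_{t=0}^{T-1}\ell(x_t^h,u_t^h)\le C_0+(T+hN)\,\ell_{\max,\mathrm s}\qquad\text{for all }T\ge1.\tag{13}$$
In particular,
$$\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\ell(x_t^h,u_t^h)\le\ell_{\max,\mathrm s}.\tag{14}$$

**Remark 2.** As in [1], the closed loop is defined through minimizers of (7). With finitely many samples, a feasible problem has a minimizer by compactness. With infinitely many, attainment is not automatic, and one may use any feasible point whose cost is within $\varepsilon_t$ of the infimum. The same proof then adds $\sum_{t=0}^T\varepsilon_t$ to the right side of (13), so (14) holds whenever $\varepsilon_t\to0$.

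## V. Examples

Two printed formulas in [1] do not quite give the properties that its proof uses. The following examples show that the theorem needs the readings adopted above.

Take the scalar plant $x_{t+1}=d_t$ with
$$x_s=K=\eta_0=0,\quad Q=R=1,\quad \mathcal P=[-\tfrac14,1],\quad \mathcal Z=\mathcal P\times[-1,1],\quad \mathbb D=[0,\bar d].$$
Then $\mu(e)=\max\{e,-4e\}$, $\gamma_{\Theta_0}=0$ and $s_{\mathrm{steady}}=\bar d$. The input $v=0$ leads from $(0,0)$ to the steady state in $\bar N=1$ step.

*The steady state must be admissible.* Assumption 4 of [1] lists the tightened constraints for $k<\bar N$. The proof there applies them to all samples, and another arXiv version of [1] includes $k=\bar N$. For $\bar d=2$, the constraints hold for $k<\bar N$, but $d_0=2$ violates (3) under any controller.

*The sign in (6) matters.* The inequality offered in [1] for computing $L_{\mathrm{cost}}$ has $\mu(x'-x)$ in place of $\mu(x-x')$. The two versions agree when $\mathcal P=-\mathcal P$. In our example the reversed version accepts $L_{\mathrm{cost}}=\frac12$, because $-\frac12\le x+x'\le2$ gives
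$$x^2-x'^2\le\tfrac12\max\{x'-x,\ 4(x-x')\}.$$
For $\bar d=1$, Assumptions 1–3 hold and this constant gives $\ell_{\max,\mathrm s}=\frac12$. Yet $d_t\equiv1$ produces an average cost of at least $1$. The relevant hypothesis is therefore the monotonicity property that [1] states and uses, which is (6).

## VI. Conclusion

With a contractive tube, a monotone stage cost and an admissible initial trajectory, the guarantees of [1] follow from monotonicity and convexity of a single prediction step. These two properties make the predecessor set of $\mathcal E^h$ a convex lower set, so it contains $\mathcal E^h$ as soon as it contains the samples. The budget coordinate lets the same inclusion carry the cost bound.

## Appendix

We prove the three lemmas first, then Proposition 1 and Theorem 1.

### A. Proofs of the lemmas

*Proof of Lemma 1.* The parameter $\theta^*$ is consistent with every observed transition, so the box contains $\theta^*$. The box also lies in $\Theta$, so $\eta^+\le\eta$. The projection and (1) give $\Theta^+\subseteq\Theta$.

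In coordinate $i$, the interval $I=[\theta_i^*-\eta^+,\theta_i^*+\eta^+]$ contains the midpoint of the box. Since $|\theta_i^*-\bar\theta_i|\le\eta$, it also contains a point of the interval onto which this midpoint is projected. The projection lies between these two points, hence in $I$. Thus $\theta^*\in\Theta^+$. ∎

*Proof of Lemma 2.* Put $\sigma=s'-s\ge0$, $\delta=\eta'-\eta\ge0$, $u=Kx+v$ and $u'=Kx'+v$. Then
$$e:=x-x'\in\sigma\mathcal P,\qquad\bar\theta-\bar\theta'\in\delta\mathbb B_p.$$
Since $(F_j+G_jK)e\le c_j\sigma$, the input $v$ is admissible at $\xi$. Both state-input pairs thus lie in $\mathcal Z$, and (6) gives $\ell_{\max}(x,v,s)\le\ell_{\max}(x',v,s')$. Hence $b^+\ge b'^+$.

Applying $\mu$ to $A_{\mathrm{cl},\bar\theta}\,y=A_{\mathrm{cl},\bar\theta'}\,y+D(y,Ky)(\bar\theta-\bar\theta')$ for $y\in\mathcal P$ gives $\rho_{\bar\theta}\le\rho_{\bar\theta'}+\delta L_{\mathbb B}$, that is, $\gamma_\Theta\le\gamma_{\Theta'}$. Sublinearity of $w$ gives $w(x,u)\le w(x',u')+L_{\mathbb B}\sigma$. Therefore
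$$
\begin{aligned}
\mu(x^+-x'^+)&=\mu\big(A_{\mathrm{cl},\bar\theta}\,e+D(x',u')(\bar\theta-\bar\theta')\big)\\
&\le\rho_{\bar\theta}\,\sigma+\delta\,w(x',u')\\
&=\gamma_\Theta(s'-s)+\eta'w(x',u')-\eta\big(w(x',u')+L_{\mathbb B}\sigma\big)\\
&\le\gamma_{\Theta'}s'-\gamma_\Theta s+\eta'w(x',u')-\eta\,w(x,u)\\
&=s'^+-s^+.\qquad∎
\end{aligned}
$$

*Proof of Lemma 3.* Since $\mathcal E$ is a lower set, Lemma 2 shows that $\xi\preceq\xi'\in\operatorname{Pre}_{\Theta'}(\mathcal E)$ implies $\xi\in\operatorname{Pre}_\Theta(\mathcal E)$. The case $\Theta'=\Theta$ is the lower set property, and the case $\xi'=\xi$ is the claimed inclusion.

For convexity, let $\xi_1,\xi_2\in\operatorname{Pre}_\Theta(\mathcal E)$ with inputs $v_1,v_2$, and let $(\xi,v)=\alpha(\xi_1,v_1)+(1-\alpha)(\xi_2,v_2)$ with $\alpha\in[0,1]$. The input $v$ is admissible at $\xi$ because (5) is linear. Since $w$ and $\ell$ are convex, $H_ix^++s^+$ and $-b^+$ are convex functions of $(\xi,v)$. By (11), this means
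$$f_\Theta(\xi,v)\preceq\alpha f_\Theta(\xi_1,v_1)+(1-\alpha)f_\Theta(\xi_2,v_2)\in\mathcal E.$$
Hence $f_\Theta(\xi,v)\in\mathcal E$. ∎

### B. Proof of Proposition 1

Let $\xi\in\mathcal S^h$. This sample was generated with a cube $\Theta'\supseteq\Theta$ and an admissible input $v$. By (8) and (10), its successor $f_{\Theta'}(\xi,v)$ is one of the following:

- the next sample of its trajectory;
- $\xi$ itself, if it is the steady-state sample $(0,s_{\mathrm{steady}},0)$;
- the endpoint $(x_{N|t},s_{N|t},Q^{h'-1}(\lambda))$ of a prediction from an iteration $h'\le h$, which lies in $\mathcal E^{h'-1}\subseteq\mathcal E^h$ by the terminal constraint.

In each case $\xi\in\operatorname{Pre}_{\Theta'}(\mathcal E^h)$. By Lemma 3, $\operatorname{Pre}_\Theta(\mathcal E^h)$ is therefore a convex lower set containing $\mathcal S^h$. It contains $\mathcal E^h$, the smallest such set. ∎

### C. Proof of Theorem 1

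We use induction on $h$, so the earlier iterations have been carried out. Drop the superscript $h$ from closed-loop quantities and put
$$\mathcal X_t^k=\operatorname{Pre}_{\Theta_t}^k(\mathcal E^{h-1}).$$
These are convex lower sets by Lemma 3. The cubes are nested by Lemma 1, and $\operatorname{Pre}_\Theta$ preserves inclusions by definition. Induction on $k$ therefore gives
$$\mathcal X_t^k\subseteq\mathcal X_t^{k+1}\qquad\text{and}\qquad\mathcal X_t^k\subseteq\mathcal X_{t+1}^k,\tag{15}$$
using Proposition 1 for the first inclusion and Lemma 3 for the second.

**Part 1: Feasibility.** At $t=0$,
$$(x_s,0,J_0^0)\in\mathcal S^0\subseteq\mathcal E^{h-1}=\mathcal X_0^0\subseteq\mathcal X_0^N,\tag{16}$$
so (7) is feasible by (12).

Suppose that (7) is feasible at time $t$. Then $(x_t,u_t)\in\mathcal Z$ by (5). Write the cost of the selected solution as $V_t+N\ell_{\max,\mathrm s}$, let $v$ be its first input, and set $\xi=(x_t,0,V_t)$. Its remaining inputs show that $f_{\Theta_t}(\xi,v)\in\mathcal X_t^{N-1}$.

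Put $b^+=V_t-\ell(x_t,u_t)+\ell_{\max,\mathrm s}$. The set $\{\theta^*\}$ is a cube of radius zero inside $\Theta_t$, and $f_{\{\theta^*\}}(\xi,v)=(x_{t+1}-d_t,\bar d,b^+)$. Using $\mu(d_t)\le\bar d$, Lemma 2 and (15), we obtain
$$(x_{t+1},0,b^+)\preceq f_{\{\theta^*\}}(\xi,v)\preceq f_{\Theta_t}(\xi,v)\in\mathcal X_t^{N-1}\subseteq\mathcal X_t^N\subseteq\mathcal X_{t+1}^N.\tag{17}$$
The last set is a lower set, so it contains $(x_{t+1},0,b^+)$. By (12), Problem (7) is feasible at time $t+1$.

**Part 2: Cost bound.** By (12) and optimality, the memberships obtained from (16) and (17) also give
$$V_0\le J_0^0=C_0-\bar N\ell_{\max,\mathrm s},\qquad V_{t+1}\le V_t-\ell(x_t,u_t)+\ell_{\max,\mathrm s}.$$
Since $\ell_{\max}\ge0$, each step of (8) lowers a label by at most $\ell_{\max,\mathrm s}$. Terminal costs are averages of earlier labels. By induction over the iterations, all labels created up to iteration $h$ are thus at least $-(\bar N+hN)\ell_{\max,\mathrm s}$. This includes $V_T=J_{0|T}$. Summing over $t$ yields
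$$\sum_{t=0}^{T-1}\ell(x_t,u_t)\le T\ell_{\max,\mathrm s}+V_0-V_T\le C_0+(T+hN)\ell_{\max,\mathrm s}.$$
This is (13). Dividing by $T$ and letting $T\to\infty$ gives (14). ∎

## References

[1] H. Petrenz, J. Köhler, and F. Borrelli, "Robust MPC for uncertain linear systems – Combining model adaptation and iterative learning," arXiv:2504.11261, 2025.

[2] M. Lorenzen, M. Cannon, and F. Allgöwer, "Robust MPC with recursive model update," *Automatica*, vol. 103, 2019.

[3] J. Köhler, E. Andina, R. Soloperto, M. A. Müller, and F. Allgöwer, "Linear robust adaptive model predictive control: Computational complexity and conservatism," *IEEE Conference on Decision and Control*, 2019. Extended version: arXiv:1909.01813.

[4] U. Rosolia and F. Borrelli, "Learning model predictive control for iterative tasks: A computationally efficient approach for linear system," *IFAC-PapersOnLine*, vol. 50, no. 1, 2017.

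[5] U. Rosolia, X. Zhang, and F. Borrelli, "Robust learning model predictive control for linear systems performing iterative tasks," arXiv:1911.09234, 2019.

[6] Y. Li, K. H. Johansson, J. Mårtensson, and D. P. Bertsekas, "Data-driven rollout for deterministic optimal control," arXiv:2105.03116, 2021.

[7] E. C. Kerrigan, *Robust Constraint Satisfaction: Invariant Sets and Predictive Control*, Ph.D. thesis, University of Cambridge, 2000.

[8] J.-P. Aubin and H. Frankowska, "The viability kernel algorithm for computing value functions of infinite horizon optimal control problems," IIASA Working Paper WP-95-098, 1995.

[9] M. E. Villanueva, E. De Lazzari, M. A. Müller, and B. Houska, "A set-theoretic generalization of dissipativity with applications in Tube MPC," arXiv:2004.03030, 2020.

[10] J. Köhler, P. Kötting, R. Soloperto, F. Allgöwer, and M. A. Müller, "A robust adaptive model predictive control framework for nonlinear uncertain systems," arXiv:1911.02899, 2019.

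[11] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.
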